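# THE CRAMÉR-RAO BOUND FOR TOEPLITZ SCATTER MATRICES: AN EXACT FORMULA AND A CAPON-BURG LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the Cramér-Rao bound for an $m\times m$ positive definite Toeplitz scatter matrix, given $N$ independent zero-mean complex snapshots that are Gaussian or t-distributed with known degrees of freedom. We first express the bound exactly through the energy of an explicit electrical network. We then evaluate it, within constant factors, at all lags up to a fixed fraction of $m$. Apart from an explicit term due to the scale, it is of the order of the mean of the product of the Capon and Burg spectra, divided by $Nm$. No smoothness, source separation or conditioning is assumed. Two consequences concern diagonal averaging. For lags up to $m/2$ and $N\to\infty$, its worst efficiency loss over all matrices of condition number at most $\kappa$ is of order $\log\kappa/\log\log\kappa$. For Gaussian data with a square integrable spectral density, it reaches the bound at a fixed lag as $m\to\infty$ if and only if the prediction error decays subexponentially.

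***Index Terms*—** Cramér-Rao bound, Toeplitz structure, t-distribution, Capon spectrum, maximum entropy spectrum, graph Laplacian.

## 1. INTRODUCTION

Uniform linear arrays and stationary signals lead to Toeplitz covariance matrices, whose estimators are judged against the Cramér-Rao bound (CRB). Mériaux, Ren, El Korso, Breloy and Forster [1] built an estimator that reaches the CRB under the t-distribution when the number $N$ of snapshots grows. They compared it numerically with diagonal averaging for $m=4$. Their result leaves two questions open: how large is the bound, and how much does an efficient estimator gain over the simple one?

The classical answer is asymptotic in $m$. For Gaussian data with a fixed regular spectral density $f$, the formulas of Bartlett and Whittle [2, 3] give the variance $\langle f^2\rangle/(Nm)$ for a lag $r_k$, where $\langle\cdot\rangle$ is the mean over frequencies. For a finite aperture with closely spaced sources or strong band-limited clutter, this approximation does not apply. Indeed, a finite Toeplitz matrix does not determine a density $f$.

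Our main result (Theorem 2) holds for every positive definite Toeplitz matrix. It replaces $f^2$ by the product of the Capon spectrum $f_{\rm C}$ and the Burg spectrum $f_{\rm B}$ of the matrix. For $0\le k<m$,

$$\sigma_1\frac{\langle f_{\rm C}f_{\rm B}\rangle}{m}\ \le\ N\,\mathrm{CRB}(r_k)-\sigma_2|r_k|^2\ \le\ C\sigma_1\frac{\langle f_{\rm C}f_{\rm B}\rangle}{m-k}. \tag{1}$$

Here $C$ is an absolute constant, and $\sigma_1,\sigma_2$ are the usual coefficients of the t-distribution, equal to $1$ and $0$ for Gaussian data.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives an exact formula for the bound. Section 5 proves (1), and Section 6 applies it to diagonal averaging.

Throughout, $\langle g\rangle=\frac1{2\pi}\int_0^{2\pi}g$, and $\|\cdot\|_\infty$ is the supremum over real arguments. The superscripts $T$, $H$ and $\dagger$ denote the transpose, conjugate transpose and pseudo-inverse. The letters $c,C$ denote positive absolute constants that may change from line to line. We set $s(\zeta)=2\sin(\zeta/2)$. For real $x$, the chord length $\chi(x)=|s(x)|=|e^{ix}-1|$ satisfies the triangle inequality, and $\chi(x)\ge2|x|/\pi$ on $[-\pi,\pi]$.

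## 2. RELATION TO PRIOR WORK

The Fisher Information Matrix (FIM) of elliptical distributions is derived in [4]. For Toeplitz models it can be computed exactly [5], and it is then inverted numerically to benchmark estimators [1, 6, 7]. The efficiency of sample covariances is studied for parametric spectra in [8, 9]. Nonparametric efficiency of periodogram functionals is proved in [10, 11] under regularity conditions on the density. Those are local minimax results for $m\to\infty$, whereas ours concern the CRB. The bounds of [12, 13] control errors in matrix norm, and do not identify the CRB at a given matrix. We know of no earlier two-sided evaluation that is uniform over the whole Toeplitz cone.

Several ingredients are classical. The decompositions of Section 3.3 are Szegő quadratures [14, 15]. The Loewner form (7) of a structured matrix in an interpolation basis appears in [16] for Hankel matrices and in [17] for truncated Toeplitz operators. Theorem 1 is its statistical reading. Inequality (12) is a trigonometric version of a lemma of Erdős and Turán [18]. Commutators with Riesz projections are a standard tool of harmonic analysis, and the equidistribution argument of Section 6.2 is standard in potential theory [19]. The main new step is the bound on the network energy in Section 5, which is uniform over all frequencies and powers.

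## 3. BACKGROUND AND PROBLEM SETUP

### 3.1. Problem setup

We observe $N$ i.i.d. vectors $\mathbf y_n\sim\mathbb Ct_{m,d}(\mathbf 0,\mathbf R)$, with $m\ge2$. Their density is proportional to $|\mathbf R|^{-1}(1+\mathbf y^H\mathbf R^{-1}\mathbf y/d)^{-(d+m)}$. The value $d>0$ is known, and $d=\infty$ denotes the Gaussian case. The unknown $\mathbf R=(r_{k-l})_{0\le k,l<m}$ ranges over all positive definite Hermitian Toeplitz matrices.

Let $\mathbf a(\theta)=(1,e^{i\theta},\dots,e^{i(m-1)\theta})^T$ and $\mathbf T(\theta)=\mathbf a(\theta)\mathbf a(\theta)^H$. The matrices $\mathbf T(\theta)$ span the space $\mathcal T$ of complex Toeplitz matrices, which has dimension $2m-1$. A positive measure $\mu$ *represents* $\mathbf R$ if $\mathbf R=\int\mathbf T\,d\mu$.

For a trigonometric polynomial $p(\theta)=\sum_{|k|<m}p_ke^{ik\theta}$ and $\boldsymbol\Delta\in\mathcal T$ with lags $\delta_k$, put $p[\boldsymbol\Delta]=\sum_kp_k\delta_k$. Thus $p[\mathbf T(\theta)]=p(\theta)$. The parameter of interest is $p[\mathbf R]=\int p\,d\mu$. The choice $p=e^{ik\theta}$ gives $r_k$.

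### 3.2. Fisher Information Matrix

Define

$$\|\boldsymbol\Delta\|_{\mathbf R}^2=\mathrm{Tr}(\mathbf R^{-1}\boldsymbol\Delta\mathbf R^{-1}\boldsymbol\Delta^H),\qquad V(p)=\max_{\boldsymbol\Delta\in\mathcal T,\ \|\boldsymbol\Delta\|_{\mathbf R}\le1}|p[\boldsymbol\Delta]|^2,$$

and write $V_k=V(e^{ik\theta})$. By [4] (see also [1, Eq. (4)]), the information of one snapshot in a Hermitian direction $\boldsymbol\Delta$ is

$$\frac{(d+m)\|\boldsymbol\Delta\|_{\mathbf R}^2-[\mathrm{Tr}(\mathbf R^{-1}\boldsymbol\Delta)]^2}{d+m+1}.$$

Take a $\|\cdot\|_{\mathbf R}$-orthonormal basis $(\mathbf E_\nu)$ of the Hermitian Toeplitz matrices, with $\mathbf E_1=\mathbf R/\sqrt m$. It is also an orthonormal basis of $\mathcal T$, so $V(p)=\sum_\nu|p[\mathbf E_\nu]|^2$. In this basis the FIM is diagonal. Its first entry is $d/(d+m+1)$ and the others are $(d+m)/(d+m+1)$. The CRB on the mean squared modulus of the error on $p[\mathbf R]$ is therefore given by

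$$N\,\mathrm{CRB}=\sigma_1V(p)+\sigma_2|p[\mathbf R]|^2,\qquad \sigma_1=\frac{d+m+1}{d+m},\quad\sigma_2=\frac{\sigma_1}{d}. \tag{2}$$

By [1, Theorem 2], this bound is attained as $N\to\infty$ with $m$ fixed. It remains to understand $V(p)$.

We call $Q(\theta,\theta')=\mathbf a(\theta')^H\mathbf Q\,\mathbf a(\theta)$ a *kernel for $p$* if $Q(\theta,\theta)=p(\theta)$ for all $\theta$. Equivalently, $\mathrm{Tr}(\mathbf Q\boldsymbol\Delta)=p[\boldsymbol\Delta]$ on $\mathcal T$.

**Lemma 1.** If $\mu$ represents $\mathbf R$, then $V(p)$ is the minimum of $\iint|Q|^2d\mu\,d\mu$ over the kernels for $p$.

*Proof.* The integral equals $\|\mathbf R^{1/2}\mathbf Q\mathbf R^{1/2}\|_F^2$, which is at least $V(p)$ by the Cauchy-Schwarz inequality. Equality holds for $\mathbf Q=\sum_\nu p[\mathbf E_\nu]\,\mathbf R^{-1}\mathbf E_\nu\mathbf R^{-1}$. ∎

For Gaussian data, $N^{-1}\sum_n\mathbf y_n^H\mathbf Q\mathbf y_n$ is unbiased and its variance is this integral divided by $N$. Hence $V(p)/N$ is then exactly the least variance at $\mathbf R$ of an unbiased estimator, for every $N\ge1$.

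### 3.3. Carathéodory decompositions

A *decomposition* of $\mathbf R$ is an identity

$$\mathbf R=\sum_{j=1}^mw_j\mathbf T(\theta_j),\qquad w_j>0,\quad\theta_1<\dots<\theta_m<\theta_1+2\pi. \tag{3}$$

We call the $\theta_j$ nodes, read their indices cyclically, and write $\|w\|^2=\sum_jw_j^2$.

Let $\Phi_n$ be the monic orthogonal polynomial of degree $n$ of a representing measure, in the variable $z=e^{i\theta}$. Let $\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)}$, and let $\varepsilon_n=\int|\Phi_n|^2d\mu$ be the prediction error. The Capon and Burg (maximum entropy) spectra [20, 21] are

$$f_{\rm C}(\theta)=\frac{m}{\mathbf a(\theta)^H\mathbf R^{-1}\mathbf a(\theta)},\qquad f_{\rm B}(\theta)=\frac{\varepsilon_{m-1}}{|\Phi_{m-1}(e^{i\theta})|^2}.$$

Both depend only on $\mathbf R$.

We use the following facts [14], [15, Section 2.2]. For each $|\alpha|=1$, the polynomial $z\Phi_{m-1}-\alpha\Phi_{m-1}^*$ has $m$ simple zeros $e^{i\theta_j}$. They give a decomposition (3), with $w_j=f_{\rm C}(\theta_j)/m$. By the Christoffel-Darboux formula, the phase of $z\Phi_{m-1}/\Phi_{m-1}^*$ on the circle has derivative $mf_{\rm B}/f_{\rm C}$. A change of variables then yields, for continuous $2\pi$-periodic $g$,

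$$\int_{|\alpha|=1}\sum_jw_j^2\,g(\theta_j)\,\frac{|d\alpha|}{2\pi}=\frac{\langle g\,f_{\rm C}f_{\rm B}\rangle}{m}. \tag{4}$$

## 4. EXACT FORMULA

We proceed in two steps. We first attach an electrical network to a decomposition, and then show that it describes the FIM.

### 4.1. Step 1: the network

Fix any decomposition (3), and set

$$B(\zeta)=\prod_js(\zeta-\theta_j),\qquad b_j=\frac1{B'(\theta_j)},\qquad\ell_j(\zeta)=\frac{b_jB(\zeta)}{s(\zeta-\theta_j)}.$$

Each $\ell_j$ is real on the real axis, equals $1$ at $\theta_j$, and vanishes at the other nodes. Join every two nodes by the conductance

$$c_{jl}=\frac{2\,b_j^2b_l^2}{w_jw_l\,\chi(\theta_j-\theta_l)^2}.$$

Let $\mathbf L$ be the Laplacian of this network, so that $\mathbf u^H\mathbf L\mathbf u=\sum_{j<l}c_{jl}|u_j-u_l|^2$. Given $p$, inject at node $j$ the current

$$\iota_j=\operatorname*{Res}_{\zeta=\theta_j}\frac{p(\zeta)}{B(\zeta)^2}=b_j^2\big(p'(\theta_j)-2\ell_j'(\theta_j)p(\theta_j)\big). \tag{5}$$

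The second equality follows from $s(x)^{-2}=x^{-2}+O(1)$.

### 4.2. Step 2: the bound as an energy

**Theorem 1.** For every decomposition (3) and every $p$ of degree less than $m$, the currents (5) sum to zero and

$$V(p)=\sum_jw_j^2|p(\theta_j)|^2+\boldsymbol\iota^H\mathbf L^\dagger\boldsymbol\iota. \tag{6}$$

*Proof.* Let $\tilde{\mathbf a}(\theta)=e^{-i(m-1)\theta/2}\mathbf a(\theta)$, and let $\mathbf A$ be the invertible matrix with columns $\tilde{\mathbf a}(\theta_j)$. The $\ell_j$ belong to the span of the entries of $\tilde{\mathbf a}$ and form its Lagrange basis. Hence $\tilde{\mathbf a}=\mathbf A\boldsymbol\ell$ and $\mathbf T=\mathbf A\boldsymbol\ell\boldsymbol\ell^T\mathbf A^H$. Since $\mathbf R=\mathbf A\,\mathrm{diag}(w)\mathbf A^H$,

$$\|\mathbf A\mathbf X\mathbf A^H\|_{\mathbf R}^2=\sum_{j,l}\frac{|X_{jl}|^2}{w_jw_l}.$$

For $\mathbf g,\mathbf u\in\mathbb C^m$, consider the Toeplitz matrix

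$$\boldsymbol\Delta=\sum_jw_jg_j\mathbf T(\theta_j)+\sum_ju_jb_j^2\big(\mathbf T'(\theta_j)-2\ell_j'(\theta_j)\mathbf T(\theta_j)\big).$$

For $l\ne j$ we have $\ell_l'(\theta_j)=b_l/(b_js(\theta_j-\theta_l))$. Therefore $\boldsymbol\Delta=\mathbf A\mathbf X\mathbf A^H$ with

$$X_{jj}=w_jg_j,\qquad X_{jl}=b_jb_l\,\frac{u_j-u_l}{s(\theta_j-\theta_l)}\quad(j\ne l). \tag{7}$$

It follows that $\|\boldsymbol\Delta\|_{\mathbf R}^2=\|\mathbf g\|^2+\mathbf u^H\mathbf L\mathbf u$. In particular, $\boldsymbol\Delta=\mathbf 0$ exactly when $\mathbf g=\mathbf 0$ and $\mathbf u$ is constant. The map $(\mathbf g,\mathbf u)\mapsto\boldsymbol\Delta$ thus has rank $2m-1$ and is onto $\mathcal T$. Finally,

$$p[\boldsymbol\Delta]=\sum_jw_jp(\theta_j)g_j+\sum_j\iota_ju_j.$$

Taking $\mathbf g=\mathbf 0$ and $\mathbf u$ constant gives $\sum_j\iota_j=0$. Maximizing over $(\mathbf g,\mathbf u)$ gives (6). ∎

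The first term of (6) is the Gaussian bound when the nodes are known. The second is the energy dissipated in the network, and it is the price of not knowing them.

## 5. NON-ASYMPTOTIC PERFORMANCES

The conductances can differ by arbitrarily large factors. The energy nevertheless admits a bound that does not involve the positions of the nodes.

**Theorem 2.** There is an absolute constant $C$ such that, for every $m\ge2$, every positive definite Toeplitz $\mathbf R$, every decomposition (3) and every $p$ of degree at most $k<m$,

$$\sum_jw_j^2|p(\theta_j)|^2\ \le\ V(p)\ \le\ C\,\frac m{m-k}\,\|p\|_\infty^2\,\|w\|^2. \tag{8}$$

Consequently,

$$\frac{\langle|p|^2f_{\rm C}f_{\rm B}\rangle}m\ \le\ V(p)\ \le\ C\,\|p\|_\infty^2\,\frac{\langle f_{\rm C}f_{\rm B}\rangle}{m-k}, \tag{9}$$

and (1) holds. For $k=0$ one can take $C=3$.

*Proof.* The lower bound in (8) follows from (6). Averaging (8) with (4) gives (9), and (2) then gives (1). It remains to bound the energy in (6).

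Assume $\|p\|_\infty=1$, and put $n=m-k$ and $h=1/m$. For $\mathbf u\in\mathbb C^m$, let $X_{jl}$, $j\neq l$, be given by (7), so that $\mathbf u^H\mathbf L\mathbf u=\sum_{j\ne l}|X_{jl}|^2/(w_jw_l)$. By the Cauchy-Schwarz inequality,

$$\Big|\sum_j\iota_ju_j\Big|\le\sum_{j\ne l}q_{jl}|X_{jl}|\ \text{ for all }\mathbf u\quad\Longrightarrow\quad\boldsymbol\iota^H\mathbf L^\dagger\boldsymbol\iota\le\sum_{j\ne l}q_{jl}^2w_jw_l. \tag{10}$$

We shall obtain such a $q$ as a sum of a bounded number of nonnegative arrays, each satisfying

$$\sum_{j\ne l}q_{jl}^2w_jw_l\le C\,\frac mn\,\|w\|^2. \tag{11}$$

*(a) A partition of the circle.* We first show that

$$|\ell_j|+|\ell_{j+1}|\ge1\quad\text{on }[\theta_j,\theta_{j+1}]. \tag{12}$$

The function $\Pi(\theta)=\prod_{l\ne j,j+1}\chi(\theta-\theta_l)$ is log-concave on this interval. Write $\theta=(1-\lambda)\theta_j+\lambda\theta_{j+1}$. The concavity of $\chi$ on $[0,2\pi]$ and the weighted arithmetic-geometric mean inequality give

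$$|\ell_j(\theta)|+|\ell_{j+1}(\theta)|\ge(1-\lambda)\frac{\Pi(\theta)}{\Pi(\theta_j)}+\lambda\frac{\Pi(\theta)}{\Pi(\theta_{j+1})}\ge\frac{\Pi(\theta)}{\Pi(\theta_j)^{1-\lambda}\Pi(\theta_{j+1})^\lambda}\ge1.$$

The ratio $|\ell_j/\ell_{j+1}|$ is a constant multiple of $\chi(\theta_{j+1}-\theta)/\chi(\theta-\theta_j)$, which decreases from $\infty$ to $0$ on the interval. Let $\xi_j$ be the point where $|\ell_j|=|\ell_{j+1}|$. The cells $J_j=[\xi_{j-1},\xi_j]$ partition the circle, and $|\ell_j|\ge1/2$ on $J_j$ by (12).

Since $|s(x+it)|^2=\chi(x)^2+4\sinh^2(t/2)$, we have $|\ell_j(\theta+it)|\ge|\ell_j(\theta)|$. Hence

$$\frac1{|B(\theta+it)|}\le\frac{2|b_j|}{\sqrt{\chi(\theta-\theta_j)^2+t^2}},\qquad\theta\in J_j,\ t\in\mathbb R. \tag{13}$$

*(b) Contour representation.* The function $G=p/B^2$ is $2\pi$-periodic. By the maximum principle, $|p(\theta+it)|\le e^{k|t|}\le e$ for $|t|\le h$. Let $U$ be the step function equal to $u_j$ on $J_j$. Apply the residue theorem on each rectangle $J_j\times[-h,h]$, multiply by $u_j$, and sum. This gives

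$$2\pi\Big|\sum_j\iota_ju_j\Big|\le\sum_j|u_j-u_{j+1}|\int_{-h}^h|G(\xi_j+it)|\,dt+|H_+|+|H_-|, \tag{14}$$

where $H_\pm=\int_0^{2\pi}U(\theta)G(\theta\pm ih)\,d\theta$.

*(c) Vertical sides.* Put $x=\chi(\xi_j-\theta_j)$ and $y=\chi(\theta_{j+1}-\xi_j)$. The definition of $\xi_j$ says that $|b_j|/x=|b_{j+1}|/y$. By symmetry, suppose that $x\le y$. Then $\chi(\theta_{j+1}-\theta_j)\le2y$, and (13) yields

$$\int_{-h}^h|G(\xi_j+it)|\,dt\le\frac{4\pi e\,b_j^2}x=\frac{4\pi e\,|b_jb_{j+1}|}y\le\frac{8\pi e\,|b_jb_{j+1}|}{\chi(\theta_{j+1}-\theta_j)}.$$

The sum on the right of (14) is thus at most $C\sum_j|X_{j,j+1}|$. The corresponding array satisfies (11), because $\sum_jw_jw_{j+1}\le\|w\|^2$.

*(d) Horizontal sides.* Conjugating $p$ and $\mathbf u$ exchanges $|H_+|$ and $|H_-|$, so it suffices to treat $H_+$. Set

$$\psi(\theta)=\frac{e^{-im\theta/2}}{B(\theta+ih)},\qquad v(\theta)=e^{im\theta}\,p(\theta+ih)\,\psi(\theta).$$

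Then $G(\theta+ih)=v\psi$ and $|v|\le e|\psi|$. The function $\psi$ is a constant multiple of $\prod_j(1-e^{-h}e^{i(\theta-\theta_j)})^{-1}$. Thus $\psi$ has only frequencies $\ge0$, and $v$ has only frequencies $\ge n$.

For $0\le\nu<n$, let $P_\nu$ be the projection on the frequencies $\ge-\nu$. We have $P_\nu\psi=\psi$ and $\int vP_\nu(U\psi)=0$. Hence $H_+=\int v\,[UP_\nu\psi-P_\nu(U\psi)]$, that is,

$$H_+=\frac1{2\pi}\iint\big(U(\theta)-U(\theta')\big)\,v(\theta)\psi(\theta')\,\frac{e^{-i\nu(\theta-\theta')}}{1-e^{i(\theta-\theta')}}\,d\theta\,d\theta'.$$

To justify this formula, replace $P_\nu$ by the convolution with $e^{-i\nu x}/(2\pi(1-\rho e^{ix}))$ and let $\rho\uparrow1$. These operators converge strongly to $P_\nu$ on $L^2$. The double integral converges by domination, since $|1-\rho e^{ix}|\ge\sqrt\rho\,\chi(x)$ and $|U(\theta)-U(\theta')|/\chi(\theta-\theta')$ is integrable.

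Now average over $\nu$. Define

$$\phi_n(x)=\frac1n\sum_{\nu=0}^{n-1}e^{i\nu x},\qquad\omega(\theta)=\big(\chi(\theta-\theta_j)^2+h^2\big)^{-1/2}\ \text{ for }\theta\in J_j.$$

By (13) and (7),

$$|H_+|\le C\sum_{j\ne l}|X_{jl}|\,\chi(\theta_j-\theta_l)\int_{J_j}\!\int_{J_l}\omega(\theta)\omega(\theta')\frac{|\phi_n(\theta-\theta')|}{\chi(\theta-\theta')}\,d\theta'd\theta.$$

On $J_j\times J_l$ we have $\chi(\theta_j-\theta_l)\le\omega(\theta)^{-1}+\chi(\theta-\theta')+\omega(\theta')^{-1}$. The coefficient of $|X_{jl}|$ is therefore at most $C(Y_{jl}+Z_{jl}+Z_{lj})$, where

$$Y_{jl}=\int_{J_j}\!\int_{J_l}\omega(\theta)\omega(\theta')|\phi_n(\theta-\theta')|\,d\theta'd\theta,\qquad Z_{jl}=\int_{J_j}\!\int_{J_l}\omega(\theta')\frac{|\phi_n(\theta-\theta')|}{\chi(\theta-\theta')}\,d\theta'd\theta.$$

*(e) The arrays $Y$ and $Z$ satisfy (11).* We use

$$\int_{J_j}\omega^{4/3}\le Cm^{1/3},\qquad\int_{J_j}\omega^2\le Cm,\qquad\int_{-\pi}^\pi|\phi_n|^2=\frac{2\pi}n.$$

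By the Cauchy-Schwarz inequality,

$$Y_{jl}^2\le Cm^{2/3}\int_{J_j}\!\int_{J_l}\omega(\theta)^{2/3}\omega(\theta')^{2/3}|\phi_n(\theta-\theta')|^2\,d\theta'd\theta.$$

Let $W=w_j\omega^{2/3}$ on $J_j$. Young's convolution inequality gives

$$\sum_{j\ne l}Y_{jl}^2w_jw_l\le Cm^{2/3}\iint W(\theta)W(\theta')|\phi_n(\theta-\theta')|^2\le\frac{Cm^{2/3}}n\int W^2\le C\frac mn\|w\|^2.$$

For $Z$, put

$$\Lambda(r)=\int_{r\le|x|\le\pi}\frac{|\phi_n(x)|}{\chi(x)}\,dx\le\pi\int_r^\pi|\phi_n(x)|\frac{dx}x.$$

Hardy's inequality $\int_0^\infty(\int_r^\infty g(x)\,dx/x)^2dr\le4\int_0^\infty g^2$ shows that $\int_0^\pi\Lambda^2\le C/n$. With distances measured on the circle, the Cauchy-Schwarz inequality gives, for fixed $j$,

$$\sum_{l:\,l\ne j}Z_{jl}^2\le Cm\sum_{l:\,l\ne j}\int_{J_l}\Lambda\big(\mathrm{dist}(\theta',J_j)\big)^2d\theta'\le C\frac mn.$$

For fixed $l$, it gives

$$\sum_{j:\,j\ne l}Z_{jl}^2\le\Big(\sum_{j:\,j\ne l}Z_{jl}\Big)^2\le\Big(\int_{J_l}\omega(\theta')\,\Lambda\big(\mathrm{dist}(\theta',\partial J_l)\big)\,d\theta'\Big)^2\le C\frac mn.$$

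Since $2w_jw_l\le w_j^2+w_l^2$, both $Z$ and its transpose satisfy (11). Together with (10) and (14), this proves (8).

*(f) The constant for $k=0$.* Take $p=1$. If $m=2$, Lemma 1 with $Q\equiv1$ gives $V_0\le r_0^2\le2\|w\|^2$. Let $m\ge3$. In (b), use the infinite vertical lines through the midpoints $\xi$ of the gaps. The horizontal terms vanish, because $1/B^2$ decays exponentially in $|t|$.

Let $\theta_{j+1}-\theta_j=2\gamma$. Log-concavity gives $\Pi(\xi)^2\ge\Pi(\theta_j)\Pi(\theta_{j+1})=(4|b_jb_{j+1}|\sin^2\gamma)^{-1}$. Hence

$$\frac1{2\pi}\int_{\mathbb R}\frac{dt}{|B(\xi+it)|^2}\le\frac{|b_jb_{j+1}|\sin^2\gamma}{2\pi}\int_{\mathbb R}\frac{dt}{(\cosh t-\cos\gamma)^2}=\frac{|b_jb_{j+1}|}{\sin\gamma}\cdot\frac{\sin\gamma+(\pi-\gamma)\cos\gamma}\pi.$$

The last factor decreases from $1$ on $(0,\pi)$. Thus $|\sum_j\iota_ju_j|\le\sum_j(|X_{j,j+1}|+|X_{j+1,j}|)$. By (10), the energy is at most $2\|w\|^2$, so $V_0\le3\|w\|^2$. ∎

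Neither side of (8) can be improved at any lag, except for the value of $C$. For $\mathbf R=\mathbf I$, we have $V_k=1/(m-k)$ and $\|w\|^2=1/m$. On the other hand, let one weight tend to zero with the nodes and other weights fixed. All conductances at that node diverge while the currents stay fixed, so the energy tends to zero.

## 6. APPLICATION TO DIAGONAL AVERAGING

The simple estimator considered in [1] averages the $k$-th diagonal of the unstructured maximum likelihood estimate. It corresponds to the kernel $e^{ik\theta}\phi_n(\theta-\theta')$, with $n=m-k$. If $\mathbf R_n$ is the leading $n\times n$ block of $\mathbf R$, set

$$V_k^{\rm av}=\iint|\phi_n(\theta-\theta')|^2d\mu\,d\mu=\frac{\mathrm{Tr}(\mathbf R_n^2)}{n^2}.$$

The unstructured estimate has asymptotic covariance $\sigma_1\mathbf R^T\otimes\mathbf R+\sigma_2\mathrm{vec}(\mathbf R)\mathrm{vec}(\mathbf R)^H$ [1, Eq. (7)]. As $N\to\infty$, the ratio of the asymptotic variance of diagonal averaging to the CRB is therefore

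$$\mathrm{Loss}_k(\mathbf R)=\frac{\sigma_1V_k^{\rm av}+\sigma_2|r_k|^2}{\sigma_1V_k+\sigma_2|r_k|^2}.$$

By Lemma 1, it lies between $1$ and $V_k^{\rm av}/V_k$.

### 6.1. Largest gain of an efficient estimator

**Theorem 3.** Let $0<d\le\infty$ and $\kappa\ge16$. Then

$$c\,\frac{\log\kappa}{\log\log\kappa}\ \le\ \sup\ \mathrm{Loss}_k(\mathbf R)\ \le\ C\,\frac{\log\kappa}{\log\log\kappa},$$

where the supremum is over all $m\ge2$, all $0\le k\le m/2$, and all positive definite Toeplitz $\mathbf R$ with condition number at most $\kappa$.

*Proof.* Take a decomposition from Section 3.3, and let $S$ be the largest number of nodes in an arc of length $2/m$. Write $\ell_j=\mathbf x^H\tilde{\mathbf a}$. Then $\mathbf x^H\mathbf R\mathbf x=w_j\le\lambda_{\max}(\mathbf R)/m$, so $\|\mathbf x\|_1\le\sqrt m\|\mathbf x\|\le\sqrt\kappa$. Consequently $\|\ell_j^{(q)}\|_\infty\le(m/2)^q\sqrt\kappa$ for all $q\ge0$.

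Choose $\theta_j$ in an arc containing $S$ nodes. The function $\ell_j$ equals $1$ at $\theta_j$ and has $S-1$ zeros within distance $2/m$. The Lagrange remainder formula gives $1\le\sqrt\kappa/(S-1)!$, whence $S\le C\log\kappa/\log\log\kappa$.

Since $n\ge m/2$, we have $|\phi_n(x)|\le\min(1,2\pi/(m|x|))$ on $[-\pi,\pi]$. Hence $\sum_l|\phi_n(\theta_j-\theta_l)|^2\le CS$ for every $j$, and

$$V_k^{\rm av}=\sum_{j,l}w_jw_l|\phi_n(\theta_j-\theta_l)|^2\le CS\|w\|^2\le CS\,V_k.$$

This proves the upper bound.

For the lower bound, let $m=2q$. Take the nodes $j/(2q^2)$ and $\pi+j/(2q^2)$ for $1\le j\le q$, all with weight $1/m$. The odd lags vanish, and the even lags have real part at least $\cos1>1/2$. Hence $V_1^{\rm av}\ge1/16$, whereas $V_1\le C/m$ by (8). Since $r_1=0$, we obtain $\mathrm{Loss}_1\ge cm$ for every $d$.

All chords between distinct nodes are at least $m^{-2}$, so $\|\ell_j\|_\infty\le(2m^2)^{m-1}$. The condition number is at most

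$$\mathrm{Tr}(\mathbf R)\,\mathrm{Tr}(\mathbf R^{-1})=m\sum_j\langle\ell_j^2\rangle/w_j\le(2m^2)^{2m}.$$

For large $\kappa$, choose the largest even $m$ with $(2m^2)^{2m}\le\kappa$. For bounded $\kappa$, use $\mathrm{Loss}_k\ge1$. ∎

### 6.2. Range of validity of the Bartlett-Whittle formula

We now fix $d\mu=f\,d\theta/2\pi$ and let $m$ grow. The prediction errors $\varepsilon_n=|\mathbf R_{n+1}|/|\mathbf R_n|$ are positive and nonincreasing.

**Theorem 4.** Let $f\ge0$ be a nonzero element of $L^2$. The following are equivalent.

1. $\log\varepsilon_n=o(n)$.
2. For every fixed trigonometric polynomial $p$, $\ mV(p)\to\langle|p|^2f^2\rangle$ as $m\to\infty$.
3. For some fixed lag $k\ge0$, $\ V_k^{\rm av}/V_k\to1$ as $m\to\infty$.

*Proof.* The function $F_n=n|\phi_n|^2$ is the Fejér kernel, so the Fejér means $F_n*f$ converge to $f$ in $L^2$. Thus $mV_k^{\rm av}\to\langle f^2\rangle$, and (2) implies (3) for every $k$.

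*(1) implies (2).* If $p$ has degree $k$, then $p(\theta)e^{ik(\theta-\theta')}\phi_{m-2k}(\theta-\theta')$ is a kernel for $p$. By Lemma 1,

$$\limsup mV(p)\le\lim\frac m{m-2k}\big\langle|p|^2f\,(F_{m-2k}*f)\big\rangle=\langle|p|^2f^2\rangle.$$

For the reverse inequality, choose a decomposition for each $m$. The Vandermonde formula gives

$$\varepsilon_m^m\le|\mathbf R_m|=\prod_jw_j\prod_{j\ne l}\chi(\theta_j-\theta_l).$$

Since $w_j\le r_0$, we obtain $-\sum_{j\ne l}\log\chi(\theta_j-\theta_l)\le o(m^2)$. For fixed $0<\rho<1$, the inequality $|1-\rho e^{ix}|\ge\sqrt\rho\,\chi(x)$ then yields

$$\sum_{q\ge1}\frac{\rho^q}q\Big|\frac1m\sum_je^{iq\theta_j}\Big|^2=-\frac1{m^2}\sum_{j,l}\log|1-\rho e^{i(\theta_j-\theta_l)}|\le\frac12\log\frac1\rho+o(1).$$

Letting $m\to\infty$ and then $\rho\uparrow1$ shows that the nodes are equidistributed. Moreover, $\sum_jw_j\delta_{\theta_j}\to\mu$ weakly, because the moments of order less than $m$ agree. For every continuous real $g$ on the circle, (8) gives

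$$mV(p)\ge2\sum_jw_j|p(\theta_j)|g(\theta_j)-\frac1m\sum_jg(\theta_j)^2\ \longrightarrow\ 2\langle|p|fg\rangle-\langle g^2\rangle.$$

Let $g\to|p|f$ in $L^2$ to conclude.

*(3) implies (1).* Suppose that (1) fails. Then there is $\beta>0$ such that $\varepsilon_{M-1}\le e^{-2\beta M}$ for infinitely many $M$. We build a kernel that behaves like diagonal averaging on a longer array.

The polynomial $\Psi=z\Phi_{M-1}-\Phi_{M-1}^*$ is monic of degree $M$, has simple zeros on the circle, and satisfies $\|\Psi\|_{L^2(\mu)}\le2e^{-\beta M}$. Put $M'=M+\lfloor\eta M\rfloor$, where $\eta>0$ is fixed and so small that $D=\binom{M'}M\le e^{\beta M/2}$.

For $0\le\nu<M'$, write $z^\nu=\Psi g_\nu+q_\nu$ with $\deg q_\nu<M$. The coefficients of $g_\nu$ are the complete homogeneous symmetric polynomials of degrees $0,\dots,\nu-M$ in the zeros of $\Psi$. Hence $|g_\nu|\le D$ on the circle, and

$$\|q_\nu-z^\nu\|_{L^2(\mu)}\le2e^{-\beta M/2}.$$

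The trigonometric polynomial $|q_\nu|^2-1$ has degree less than $M$ and vanishes at the zeros of $\Psi$. On the circle it therefore equals $\Psi\,\overline{t_\nu}$, for a polynomial $t_\nu$ of degree less than $M$. Expanding $|z^\nu-\Psi g_\nu|^2$ gives $|t_\nu|\le2D+D^2|\Psi|$. Thus $\|\Psi\|_{L^2(\mu)}\|t_\nu\|_{L^2(\mu)}=O(e^{-\beta M/2})$.

With $z=e^{i\theta}$ and $z'=e^{i\theta'}$, define

$$Q(\theta,\theta')=\frac{z^k}{M'}\sum_{\nu<M'}\Big(q_\nu(z)\overline{q_\nu(z')}-\Psi(z)\overline{t_\nu(z')}\Big).$$

This is a kernel for $e^{ik\theta}$ in dimension $m=M+k+1$. In $L^2(\mu\otimes\mu)$, it lies within $O(e^{-\beta M/2})$ of $z^k\phi_{M'}(\theta-\theta')$. Lemma 1 gives

$$\liminf mV_k\le\frac{\langle f^2\rangle}{1+\eta},$$

so (3) fails for every $k$. ∎

For Gaussian data, condition (3) says that diagonal averaging reaches the CRB as $m\to\infty$. Condition (1) holds whenever $f>0$ almost everywhere, and it fails whenever $f$ vanishes on an arc [19]. Among square integrable densities, the classical formula therefore needs no smoothness, but it is false for band-limited spectra.

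## 7. CONCLUSION

We expressed the CRB of a positive definite Toeplitz scatter matrix through an electrical network, and bounded the energy of this network uniformly over the Toeplitz cone. Apart from the explicit scale term of the t-distribution, the bound on a lag $k\le(1-\delta)m$ is $\langle f_{\rm C}f_{\rm B}\rangle/(Nm)$ within a factor $O(1/\delta)$. This gives the order of the largest gain over diagonal averaging for lags up to $m/2$. We also characterized the square integrable spectra for which the Bartlett-Whittle formula is the limit of the Gaussian CRB. For the highest lags and for general functionals, the two sides of (9) need not match, while formula (6) remains exact.
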